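# With Limited Common Randomness, the Distortion-Perception Trade-Off over a Noisy Channel Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong perceptual constraint requires the law of the reconstructed block to be within total variation $\Pi$ of the law of the source block. Fix any rational $\Pi\in[0,1)$ and any finite rational rate of common randomness. We prove that no algorithm can approximate the least distortion achievable for a given finite memoryless source, discrete memoryless channel and distortion matrix. At every fixed positive rational rate, we prove the same for Wyner–Ziv coding of jointly Gaussian vectors under squared error. Alphabet sizes and dimensions are part of the input. Hence neither problem has a computable single-letter or finite-letter characterization. Both results rest on exact first-order formulas: one for weak Gaussian channels with a finite source, finite inputs and a Gaussian target law, and one for a family of Gaussian sources with weak side information at low rate. In these regimes an optimal decoder, to first order, rotates its observation across letters, and the choice of rotation can encode a nonlocal game.

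## I. Introduction

Generative decoders produce natural-looking reconstructions even at low rates. Blau and Michaeli [1] modeled this by adding to rate-distortion theory a constraint on the law of the reconstruction. In its strong form, the constraint compares the laws of entire blocks. The problem then resembles strong coordination [2], and randomness shared by the terminals lowers the achievable distortion. For a noiseless link and perfect realism, the trade-off with limited common randomness has a single-letter description [3], [4], which has been evaluated for Gaussian vectors [5].

Since common randomness is costly, one looks for substitutes. Niu, Gündüz, Bai and Han [6] gave both terminals side information, allowed a total variation budget $\Pi$, and asked whether the side information can take over the role of common randomness. Hamdi, Wagner and Gündüz [7] showed that it can. They found the region under perfect realism when both terminals see the side information.

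The question is harder when the substitute is imperfectly shared, so that the decoder holds only a noisy copy of something the encoder knows. This happens in two basic models. The first is transmission over a noisy channel. Without common randomness, Qu *et al.* [8] showed that source-channel separation is suboptimal and proposed a hybrid scheme. The second is compression with side information at the decoder only, for which [7] gives an inner bound. Neither work determines the optimum in general.

We show that no computable formula for it exists. For every fixed rational $\Pi<1$ and finite rational rate of common randomness, approximating the optimal distortion of a finite source over a discrete memoryless channel is at least as hard as the halting problem. At any fixed positive rational rate, the same holds for the second model, even with Gaussian vectors and squared error. These statements concern families of instances of unbounded size. Without the perceptual constraint, both problems have classical single-letter solutions.

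The main step is a converse that linearizes an arbitrary decoder. When the observation is mostly Gaussian noise and the output must be Gaussian, the useful part of the decoder is a mixture of orthogonal matrices. Matching codes then give the optimal distortion to first order, as a supremum over orthogonal matrices of unbounded size.

Uncomputability is known for channels with memory [9] and for several network problems; see [10], [11] and the references in [11]. Our models are memoryless and have one encoder and one decoder. Our source of hardness is $\mathrm{MIP}^*=\mathrm{RE}$ [12], in the strengthened form of Bowen, Chapman and Vidick [13]. The bilinear forms that we pass through are relatives of quantum XOR games [14], [15], and Sec. VI-C borrows the idea of second-order perturbation gadgets from [16].

## II. Problem Setup and Main Result

Logarithms are natural. The source $X^n$ is i.i.d. with law $P_X$. The common randomness $K$ is uniform on a finite set $\mathcal K_n$ and independent of the source, the side information and the channel noise.

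**Definition 1.** In the *channel model*, the encoder maps $(X^n,K)$ to an input $S^n\in\mathcal S^n$ of a memoryless channel with output $Z^n$. The decoder maps $(Z^n,K)$ to $Y^n$.

In the *side-information model*, the pairs $(X_i,Z_i)$ are i.i.d. The encoder maps $(X^n,K)$ to a message $M\in\mathcal M_n$, and the decoder maps $(M,Z^n,K)$ to $Y^n$. All maps may be stochastic.

**Definition 2.** Given a distortion measure $D$ and a target law $Q$, let $\Delta_{\rm ch}(R_0,\Pi)$ be the infimum of $\limsup\frac1n\sum_i\mathbb E D(X_i,Y_i)$ over code sequences in the channel model with
$$\limsup\tfrac1n\log|\mathcal K_n|\le R_0,\qquad \limsup d_{\rm TV}(P_{Y^n},Q^n)\le\Pi .$$
Define $\Delta_{\rm si}(R,R_0,\Pi)$ likewise in the side-information model, with the further condition $\limsup\frac1n\log|\mathcal M_n|\le R$. Unless stated otherwise $Q=P_X$, which is the strong perceptual constraint of [6].

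**Theorem II.1.** *Fix rational $R_0\ge0$ and $\Pi\in[0,1)$. There is an algorithm that maps each Turing machine to a finite source, a discrete memoryless channel, a distortion matrix and a number $\Delta_0$, all rational, such that*
$$\Delta_{\rm ch}(R_0,\Pi)\le\Delta_0\ \text{ if the machine halts},\qquad \Delta_{\rm ch}(R_0,\Pi)\ge\Delta_0+1\ \text{ otherwise}.$$
*The channel has no input cost, and $D(x,y)=0$ exactly when $x=y$.*

**Theorem II.2.** *Fix rational $R>0$, $R_0\ge0$ and $\Pi\in[0,1)$. There is an algorithm that maps each Turing machine to a pair $(X,Z)$ of centered jointly Gaussian vectors with rational covariance, and a rational $\Delta_0$, such that under squared error*
$$\Delta_{\rm si}(R,R_0,\Pi)\le\Delta_0\ \text{ if the machine halts},\qquad \Delta_{\rm si}(R,R_0,\Pi)\ge\Delta_0+1\ \text{ otherwise}.$$

These theorems exclude characterizations of the usual kind. Suppose that one could compute from each instance a description of the optimum as the minimum of a computable continuous function on a finite-dimensional compact box, subject to finitely many nonstrict inequalities between such functions. This covers single-letter and finite-letter formulas with computable cardinality bounds. Whenever the minimum exceeds $\Delta_0$, a fine enough grid certifies this. Non-halting could then be confirmed in finite time, which is impossible.

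To state the underlying coding theorems, view a block of $d$ letters from $\mathbb R^k$ as a vector in $\mathbb R^k\otimes\mathbb R^d$. A $k\times k$ matrix $A$ acts on it as $A\otimes I_d$. A $kd\times kd$ matrix $U$ is a $k\times k$ array of $d\times d$ matrices, and $\tau(U)$ is the $k\times k$ matrix of their traces divided by $d$. We write $|\cdot|$ for the Euclidean or Frobenius norm. For vectors or matrices on $d$ letters, random or not, put
$$\langle V,V'\rangle=\tfrac1d\,\mathbb E\operatorname{tr}V^{\mathsf T}V',\qquad \|V\|^2=\langle V,V\rangle .$$
A *contraction* is a matrix of operator norm at most one.

**Definition 3.** With suprema over all $d$ and all orthogonal $kd\times kd$ matrices $U$, let
$$\omega_{\rm ch}(P_X,\mathcal S)=\sup\ \tfrac1d\,\mathbb E\max_{s\in\mathcal S^d}\ s^{\mathsf T}UX^d,$$
$$\omega_{\rm si}(A,B,C)=\sup\ \big\{\|C(U-\tau(U))A\|+\langle B,\tau(U)\rangle\big\}.$$

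**Theorem II.3.** *Let $X\in\mathbb R^k$ be centered with finite support, and let $\mathcal S\subset\mathbb R^k$ be finite. Take the channel $Z=\varepsilon S+G$ with $G\sim\mathcal N(0,I_k)$, the target $Q=\mathcal N(0,I_k)$, and squared error. If $0<\varepsilon\le\frac12$, $R_0\le\varepsilon^2$ and $\Pi<1$, then*
$$\Delta_{\rm ch}(R_0,\Pi)=\mathbb E|X|^2+(1-\Pi)\big(k-2\varepsilon\,\omega_{\rm ch}\big)+O(\varepsilon^{5/4}).$$

**Theorem II.4.** *Let $A,B,C$ be $k\times k$ matrices, where $A$ and $C$ are diagonal with diagonal entries in $(0,1]$, and put $H=C^{-1}BA^{-1}$. For independent $S,T,G\sim\mathcal N(0,I_k)$, let*
$$X=\big(\delta S,\ C^{1/2}(T+\delta HS)\big),\qquad Z=\varepsilon AS+G .$$
*Suppose that $0<\varepsilon\le\frac12$, $\delta>0$, $|\sqrt{2R}-\delta|\le\varepsilon\delta$, $R+R_0\le\varepsilon^4$ and $\Pi<1$. Then, under squared error,*
$$\Delta_{\rm si}(R,R_0,\Pi)=(2-\Pi)\,\mathbb E|X|^2-2(1-\Pi)\,\varepsilon\delta\,\omega_{\rm si}+O(\varepsilon^{3/2}\delta).$$

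The implied constants depend only on $(P_X,\mathcal S)$ or on $(A,B,C)$, and can be computed when these data are rational. We prove Theorems II.3 and II.4 in Secs. IV and V, and deduce Theorems II.1 and II.2 in Sec. VI.

## III. Preliminary Results

In Secs. III–V we drop the superscript $n$ on blocks. Bounds on codes are meant for large $n$, and $o(1)$ refers to $n\to\infty$. Let $\gamma$ denote the standard Gaussian law. We use four standard facts.

*Property 1 (Talagrand [17]).* If $V\sim\gamma$ and $W$ is arbitrary, then from $(V,W)$ and fresh randomness one can generate $V'\sim\gamma$, independent of $W$, with $\mathbb E|V-V'|^2\le2I(V;W)$. In particular, $\mathbb E|\mathbb E[V|W]|^2\le2I(V;W)$.

*Property 2 (Marton [18]).* If $X$ is an i.i.d. block over a finite alphabet, there is a copy $X'$ of $X$, independent of $W$, that differs from $X$ in an expected fraction at most $\sqrt{I(X;W)/(2n)}$ of the letters. If $X$ is centered, Pinsker's inequality applied to each letter also gives $\|\mathbb E[X|W]\|^2=O(I(X;W)/n)$.

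*Property 3 (Gaussian entropy contraction [19]).* If $S\sim\mu$ and $G\sim\gamma$ are independent, the relative entropy of $\sqrt\varepsilon S+G$ with respect to $\mathcal N(0,(1+\varepsilon)I)$ is at most $\varepsilon\,\mathrm{KL}(\mu\|\gamma)$.

*Property 4 (Bessel).* If $G\sim\gamma$ is independent of $\Xi$, then $|\mathbb E[VG^{\mathsf T}|\Xi]|^2\le\mathbb E[|V|^2|\Xi]$.

Let $\hat X$ be the conditional mean of $X$ given the decoder's inputs. Anything the decoder generates has the same inner product with $X$ as with $\hat X$.

**Lemma 1.** *Take squared error and a target $Q$ with finite second moment $\sigma_Q^2$. For any code sequence with budget $\Pi$, the decoder can generate a bit $\chi$ with $\mathbb E\chi=1-\Pi+o(1)$ and a block $\tilde Y\sim Q^n$ such that the distortion is at least*
$$\|X\|^2+(1-\Pi)\sigma_Q^2-2\langle X,\chi\tilde Y\rangle-\|\hat X\|^2-o(1).$$
*Conversely, a code with output $\tilde Y\sim Q^n$ yields a code with budget $\Pi$ and distortion $\|X\|^2+(1-\Pi)(\sigma_Q^2-2\langle X,\tilde Y\rangle)$.*

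*Proof.* Choose a measure $\nu$ of mass $1-\Pi+o(1)$ lying below both $P_Y$ and $Q^n$. With probability $(d\nu/dP_Y)(Y)$, set $\chi=1$ and $\tilde Y=Y$. Otherwise set $\chi=0$ and draw $\tilde Y$ from the normalization of $Q^n-\nu$. Expand $|X-Y|^2$. On $\{\chi=0\}$ use $|Y|^2-2\hat X^{\mathsf T}Y\ge-|\hat X|^2$, and on $\{\chi=1\}$ use that $|\tilde Y|^2/n\to\sigma_Q^2$ in mean. For the second claim, output zero with probability $\Pi$. ∎

**Lemma 2.** *In Theorem II.3, every code has $\|\hat X\|=O(\varepsilon)$. In Theorem II.4, with $W=(M,K)$, every code has*
$$\|\mathbb E[T|Z,W]\|=O(\delta),\qquad \|\mathbb E[S|Z,W]-\varepsilon AG\|=O(\varepsilon^2),\qquad \|\hat X\|=O(\delta).\tag{1}$$

*Proof.* The first claim follows from Property 2 and $I(X;Z,K)\le\varepsilon^2\mathbb E|S|^2/2$.

For the second, note that $\delta=O(\varepsilon^2)$. The vector $(T,S-\mathbb E[S|Z])$ is Gaussian with covariance at most $I$ and is independent of $(Z,K)$. Its mutual information with $(Z,W)$ is therefore at most $H(M)=O(n\delta^2)$. Apply Property 1, and use $\mathbb E[S|Z]=\varepsilon A(I+\varepsilon^2A^2)^{-1}Z$. ∎

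The next lemma extracts a matrix from an arbitrary decoder.

**Lemma 3.** *Let $\Xi$, $G^*\sim\gamma$ and $G^{**}\sim\gamma$ be independent. Let*
$$G=\Theta G^*+(I-\Theta^2)^{1/2}G^{**},$$
*where $\Theta$ is diagonal with entries in $[0,\sqrt\varepsilon]$. Suppose that a bit $\chi$ and a block $Y\sim\gamma$ are generated from $(\Xi,G)$, with $I(Y;\Xi,\chi)=O(n\varepsilon^2)$. Put $q=\mathbb E[\chi|\Xi]$. Then there is a contraction $U=U(\Xi)$ such that*
$$\|\mathbb E[\chi YG^{\mathsf T}|\Xi]-qU\|=O(\varepsilon).\tag{2}$$
*Moreover, for every square-integrable $\psi=\psi(\Xi,G^*)$, with $J=\mathbb E[\psi\,G^{*\mathsf T}|\Xi]$,*
$$\langle\psi,\chi Y\rangle=\langle J,qU\Theta\rangle+O(\varepsilon\|\psi\|).\tag{3}$$
*If $Y=G$, one can take $U=I$.*

*Proof.* Since $I(G;\Xi,\chi)\le\log2$, Property 1 gives $Y',G'\sim\gamma$, each independent of $(\Xi,\chi)$, with $\|Y-Y'\|=O(\varepsilon)$ and $\|G-G'\|=o(1)$. If $Y=G$, take $Y'=G'$.

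Let $U=\mathbb E[Y'G'^{\mathsf T}|\Xi,\chi=1]$, with $U=I$ where $q=0$. As a cross-covariance of two standard Gaussian vectors, $U$ is a contraction. The difference in (2) equals
$$\mathbb E[\chi(Y-Y')G^{\mathsf T}|\Xi]+\mathbb E[Y'\,\chi(G-G')^{\mathsf T}|\Xi],$$
so (2) follows from Property 4. Also $\mathbb E[\chi Y'|\Xi]=0$, which gives $\|\mathbb E[\chi Y|\Xi]\|=O(\varepsilon)$.

Given $\Xi$, expand $\psi$ in orthonormal Hermite polynomials of $G^*$, and expand $g=\mathbb E[\chi Y|\Xi,G]$ in those of $G$. By Mehler's formula,
$$\mathbb E[\psi^{\mathsf T}\chi Y|\Xi]=\sum_\alpha\Big(\prod_j\Theta_{jj}^{\alpha_j}\Big)\hat\psi(\alpha)^{\mathsf T}\hat g(\alpha).$$
Average over $\Xi$ and divide by $n$. Degree zero contributes $O(\varepsilon\|\psi\|)$. Degrees two and higher contribute at most $\varepsilon\|\psi\|\|Y\|$ in absolute value. Degree one contributes $\langle J,\mathbb E[\chi YG^{\mathsf T}|\Xi]\Theta\rangle$. Now use (2) and $\|J\|\le\|\psi\|$. ∎

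For the reductions, partition the $k$ coordinates into groups of sizes $k_i$, and write $U_{ij}$ for the corresponding submatrices of $U$.

**Lemma 4.** *For each orthogonal $U$ there is a block-diagonal orthogonal $\Gamma$ with $\|U-\Gamma\|^2\le2\sum_{i\ne j}\|U_{ij}\|^2$. If $A$ is diagonal and equals $\sqrt{p_i}\,I$ on group $i$, then*
$$\|AUA\|^2=\operatorname{tr}A^4-\tfrac12\sum_{i,j}(p_i-p_j)^2\|U_{ij}\|^2.\tag{4}$$

*Proof.* Orthogonality gives $\sum_j\|U_{ij}\|^2=\sum_j\|U_{ji}\|^2=k_i$, which implies (4). Let $\Gamma_i$ be an orthogonal polar factor of $U_{ii}$. Each singular value $x$ of $U_{ii}$ satisfies $(1-x)^2\le1-x^2$. Hence $\|U_{ii}-\Gamma_i\|^2\le k_i-\|U_{ii}\|^2=\sum_{j\ne i}\|U_{ij}\|^2$. ∎

Finally, we state the undecidability result that we use. A *game* consists of a rational distribution $\mu$ on pairs from a finite question set, an answer length for each question, and a predicate $\mathrm{win}(x,y,a,b)\in\{0,1\}$, where answers are strings of signs. A *strategy* of dimension $d$ assigns to each question $x$ commuting Hermitian involutions $O_{x,j}$, one for each answer position. With $P^x_a=\prod_j\frac12(I+a_jO_{x,j})$, its value is
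$$\sum_{x,y,a,b}\mu(x,y)\,\mathrm{win}(x,y,a,b)\,\tau(P^x_aP^y_b).\tag{5}$$

**Lemma 5** ([13], main theorem). *There is an algorithm that maps each Turing machine to a game with the following properties. If the machine halts, some strategy whose matrices $O_{x,j}$ are signed permutation matrices has value $1$. Otherwise, every strategy of every finite dimension has value at most $1/2$.*

## IV. Achievability

Direct sums of copies of one matrix, padded with an identity, give for each $n$ an orthogonal $kn\times kn$ matrix $U$ that attains the relevant supremum in Definition 3 up to $o(1)$. By Lemma 1, it suffices to produce $\tilde Y\sim Q^n$ with $\langle X,\tilde Y\rangle$ large. Neither scheme uses common randomness.

### A. Theorem II.3

*Encoder.* Send the $S\in\mathcal S^n$ that maximizes $S^{\mathsf T}UX$.

*Decoder.* Form $U^{\mathsf T}Z$. This vector is within $O(\varepsilon)$ of $U^{\mathsf T}G\sim\gamma$. Using an optimal coupling of its law with $Q^n$, generate from it $\tilde Y\sim Q^n$ with $\|\tilde Y-U^{\mathsf T}Z\|=O(\varepsilon)$.

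*Analysis.* By Lemma 2,
$$\langle X,\tilde Y\rangle=\varepsilon\langle UX,S\rangle+\langle\hat X,\tilde Y-U^{\mathsf T}Z\rangle=\varepsilon\,\omega_{\rm ch}+O(\varepsilon^2).\qquad∎$$

### B. Theorem II.4

Put $u=\tau(U)$ and $\varrho=\|C(U-u)A\|$. The codebook consists of rotations of $U$. For $1\le m\le e^{nR}$, draw independent Haar matrices $O_m\in SO(n)$, acting as $I_k\otimes O_m$, and let
$$U_m=O_mUO_m^{\mathsf T},\qquad F_m=C(U_m-u)A .$$
Then $\tau(U_m)=u$ and $\|F_m\|=\varrho$. Each $F_m$ has mean zero and operator norm at most $2$.

For $m\ne m'$, the quantity $\frac1n\operatorname{tr}F_m^{\mathsf T}F_{m'}$ is a centered $O(n^{-1/2})$-Lipschitz function of $O_m$. An $a$-Lipschitz function on $SO(n)$ deviates from its mean by $t$ with probability at most $2e^{-(n-2)t^2/(24a^2)}$ [20]. By a union bound, we can fix a codebook in which all these quantities are at most $n^{-1/4}$ in absolute value.

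*Encoder.* Recover $(S,T)$ from $X$, and send the index $M$ that maximizes $T^{\mathsf T}F_mS$.

*Decoder.* Normalize $Z$ to identity covariance and apply Property 1. This gives $Z'\sim\gamma$, independent of $M$, with $\|Z'-Z\|=O(\varepsilon^2)$. Let $Y=U_MZ'$, draw a fresh $Y_1\sim\gamma$, and output
$$\tilde Y=\big(\delta Y_1,\ C^{1/2}(Y+\delta HY_1)\big)\sim P_X^n.\tag{6}$$

*Analysis.* The distance $|(F_m-F_{m'})S|$ is $4$-Lipschitz in $S$ and has mean at least $\sqrt{2n}\,\varrho-o(\sqrt n)$. By Gaussian concentration, it falls below $\sqrt{2n}(\varrho-6\sqrt R)$ with probability at most $e^{-(9R/4-o(1))n}$. With probability tending to one, this happens for no pair.

Condition on $S$. The Sudakov–Fernique inequality [21] says that, of two centered Gaussian families, the one with larger pairwise distances has the larger expected maximum. Compare $(T^{\mathsf T}F_mS)_m$ with an i.i.d. family. For the exceptional $S$ the expected maximum is nonnegative. We obtain
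$$\langle T,F_MS\rangle\ge\sqrt{2R}\,(\varrho-6\sqrt R)-o(1)\ge\delta\varrho-O(\varepsilon\delta).$$

By Property 1, $S$ is within $O(\delta)$ of a standard Gaussian vector independent of $M$. Hence $\langle HS,CU_MAS\rangle=\langle B,u\rangle+O(\delta)$. Using (1), the independence of $G$ from $(S,T,M)$, and $\langle T,CuAS\rangle=0$, we get
$$\begin{aligned}\langle X,\tilde Y\rangle&=\langle T+\delta HS,\,CU_MZ\rangle+O(\varepsilon^2\delta)\\&=\varepsilon\langle T,F_MS\rangle+\varepsilon\delta\langle B,u\rangle+O(\varepsilon^2\delta)\ \ge\ \varepsilon\delta\,\omega_{\rm si}-O(\varepsilon^2\delta).\qquad∎\end{aligned}$$

## V. Converse

In both proofs we realize the noise $G$ as in Lemma 3 and introduce the stronger observation
$$Z^*=\sqrt\varepsilon\,S+G^*.$$
We take $\Theta=\sqrt\varepsilon\,I$ for the channel and $\Theta=\sqrt\varepsilon\,A$ for the side information. In both cases $Z=\Theta Z^*+(I-\Theta^2)^{1/2}G^{**}$, so $Z$ is a degraded version of $Z^*$.

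We also use the fact that every square contraction is an average of orthogonal matrices. To see this, replace its singular values by random signs with the same means.

### A. Theorem II.3

Take $(\chi,\tilde Y)$ from Lemma 1 and write $Y$ for $\tilde Y$. By Lemmas 1 and 2, it suffices to show that
$$\langle X,\chi Y\rangle\le(1-\Pi)\,\varepsilon\,\omega_{\rm ch}+O(\varepsilon^{5/4}).$$
Let $\Xi=(S,K)$. Lemma 3 applies, because
$$I(Y;\Xi,\chi)\le H(K,\chi)+I(Z,K;S)\le2H(K)+\log2+I(Z;S)=O(n\varepsilon^2).\tag{7}$$

Let $\psi=\mathbb E[X|Z^*,K]$. Since $I(X;Z^*,K)=O(n\varepsilon)$, Property 2 gives $\|\psi\|=O(\sqrt\varepsilon)$. By degradedness and (3),
$$\langle X,\chi Y\rangle=\langle\psi,\chi Y\rangle=\sqrt\varepsilon\,\langle J,qU\rangle+O(\varepsilon^{3/2}).$$
Gaussian integration by parts gives $J=\mathbb E[\nabla\psi|\Xi]$, where the derivative is taken in $Z^*$. Differentiating Bayes' formula gives
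$$\nabla\psi=\sqrt\varepsilon\;\mathbb E[(X-\psi)S^{\mathsf T}\mid Z^*,K].$$
Put $\bar U=\mathbb E[qU|Z^*,K]$, whose operator norm is at most $\bar q=\mathbb E[q|Z^*,K]$. Then
$$\langle J,qU\rangle=\langle\nabla\psi,qU\rangle=\langle\nabla\psi,\bar U\rangle=\sqrt\varepsilon\,\langle X-\psi,\bar US\rangle .$$

Property 2 provides a copy $X'$ of $X$, independent of $(Z^*,K)$, with $\|X-X'\|=O(\varepsilon^{1/4})$. Therefore
$$\langle X,\chi Y\rangle\le\frac\varepsilon n\,\mathbb E\max_{s\in\mathcal S^n}X'^{\mathsf T}\bar Us+O(\varepsilon^{5/4}).$$
Given $(Z^*,K)$, the matrix $\bar U$ is $\bar q$ times an average of orthogonal matrices. By convexity, the conditional expectation of the maximum is at most $n\bar q\,\omega_{\rm ch}$. Finally, $\mathbb E\bar q=1-\Pi+o(1)$. ∎

### B. Theorem II.4

Take $(\chi,\tilde Y)$ from Lemma 1, and define $(Y_1,Y)\sim\gamma$ by (6). By (1), the terms involving $Y_1$ contribute $O(\delta^2)$ to $\langle X,\chi\tilde Y\rangle$, and $\|\hat X\|^2=O(\delta^2)$. It therefore suffices to show that
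$$\langle T,\chi CY\rangle+\delta\langle HS,\chi CY\rangle\le(1-\Pi)\,\varepsilon\delta\,\omega_{\rm si}+O(\varepsilon^{3/2}\delta).\tag{8}$$

Let $W=(M,K)$, $\Xi=(S,W)$ and $q=\mathbb E[\chi|\Xi]$. Append $\bar q=\lceil nq\rceil/n$ to the message, and let the decoder ignore it. The encoder can compute $\bar q$, and appending it changes neither the asymptotic rate nor $q$. Thus we may assume that $\bar q$ is a function of $W$.

Bound (7) holds with $W$ in place of $K$, so Lemma 3 gives a contraction $U(\Xi)$. Define the deterministic contraction $u=\mathbb E[q\,\tau(U)]/\mathbb Eq$. By (1) and (2), the second term of (8) is
$$\delta\langle HS,\chi CY\rangle=\varepsilon\delta\langle BG,\chi Y\rangle+O(\varepsilon^2\delta)=(1-\Pi)\,\varepsilon\delta\langle B,u\rangle+O(\varepsilon^2\delta).\tag{9}$$

We turn to the first term. Let $V=\chi(Y-uZ)$. Since $T$ and $Z$ are independent, $\frac1nT^{\mathsf T}CuZ$ has second moment $O(1/n)$. Hence $\langle T,\chi CY\rangle=\langle T,CV\rangle+o(1)$. The same independence shows, as in (7), that
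$$I(Y;T,W,\chi),\ I(Z;T,W,\chi)\le2H(W)+\log2=O(n\varepsilon^4).$$
Property 1 then gives $\|\mathbb E[V|T,W]\|=O(\varepsilon^2)$.

Use Property 1 again to generate from $(T,W)$ a vector $T'\sim\gamma$, independent of $W$, with $\|T-T'\|=O(\delta)$. Then
$$\langle T-T',CV\rangle=\langle T-T',C\,\mathbb E[V|T,W]\rangle=O(\varepsilon^2\delta).$$
With $\psi=\mathbb E[T'|Z^*,W]$, degradedness yields
$$\langle T,\chi CY\rangle=\langle\psi,CV\rangle+O(\varepsilon^2\delta).\tag{10}$$

Next we bound $\psi$ with a sharp constant. For a value $w=(m,\kappa)$ of $W$, let $r(w)=-\log P(M=m|K=\kappa)$. The density of $(S,T)$ given $w$, relative to $\gamma$, is at most $e^{r(w)}$. Apply Property 1, data processing, and Property 3 conditionally on $T$:
$$\tfrac12\mathbb E[|\psi|^2\mid w]\le I(T';Z^*|w)\le I(T;Z^*|w)\le\varepsilon\,\mathrm{KL}(P_{S,T|w}\|\gamma)\le\varepsilon\,r(w).$$
Since $P(r(W)>\log|\mathcal M_n|+t)\le e^{-t}$, we have $\mathbb E(r(W)-\log|\mathcal M_n|)^+\le1$. With Property 4 and $q\le\bar q$, this gives
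$$\|\psi\|=O(\sqrt\varepsilon\,\delta),\qquad \|\sqrt q\,J\|^2\le\|\sqrt{\bar q}\,\psi\|^2\le2\varepsilon R(1-\Pi)+o(1).\tag{11}$$

Apply (3) to the pairs $(C\psi,Y)$ and $(u^{\mathsf T}C\psi,G)$, and note that $\|Z-G\|=O(\varepsilon)$. By (11) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\langle\psi,CV\rangle&=\sqrt\varepsilon\,\langle J,qC(U-u)A\rangle+O(\varepsilon^{3/2}\delta)\\&\le(1-\Pi)\,\varepsilon\delta\,\frac{\|\sqrt q\,C(U-u)A\|}{\sqrt{\mathbb Eq}}+O(\varepsilon^{3/2}\delta).\end{aligned}\tag{12}$$

Reweight the probability measure by $q/\mathbb Eq$. The fraction in (12) becomes $\|C(U-u)A\|$ for a random contraction with $\mathbb E\tau(U)=u$. Replacing $U$ by a random orthogonal matrix with conditional mean $U$ preserves $u$ and does not decrease this norm. A direct sum of many independent samples of that matrix approximates both $u$ and the norm arbitrarily well. So the fraction plus $\langle B,u\rangle$ is at most $\omega_{\rm si}$. Combining (9), (10) and (12) proves (8). ∎

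## VI. Reduction from the Halting Problem

Parameters in this section are chosen one after another. Each implied constant is independent of $d$ and can be computed from the data fixed so far.

### A. A bilinear form

Consider finitely many matrix variables $V_v$ of size $d$ and $\Gamma_e$ of size $2d$. We use forms
$$h(\Gamma,V)=\sum_{(e,v)\in\mathcal E}c_{ev}\,\big\langle(\Gamma_e)_{\alpha\beta},V_v\big\rangle,\tag{13}$$
where the $c_{ev}$ are rational, each pair $(e,v)$ occurs at most once, and $\alpha,\beta\in\{1,2\}$ depend on the pair.

**Lemma 6.** *From a Turing machine one can compute a form (13) and a rational $\theta$ with the following properties. If the machine halts, then $h\ge\theta+1$ for some orthogonal $\Gamma_e$ and signed permutation matrices $V_v$. Otherwise, $h\le\theta$ for all $d$, all orthogonal $\Gamma_e$ and all contractions $V_v$.*

*Proof.* Take the game of Lemma 5. Expand (5) as a constant plus a rational combination of normalized traces of words in the matrices $O_g$, where $g=(x,j)$. Replace each one-letter word by its cube, so that all words have length at least two. Then add
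$$\lambda_0\sum_r(\tau(r)-1)=-\frac{\lambda_0}2\sum_r\|r-I\|^2,$$
where $r$ ranges over the words $O_{x,j}^2$ and $(O_{x,i}O_{x,j})^2$. This defines a function $p(O)=c_0+\sum_wc_w\tau(w(O))$ of arbitrary orthogonal matrices, which equals (5) on real strategies.

Let $\xi=\max_r\|r-I\|$. We round $O$ to a strategy, one matrix at a time. Average $(O_{x,j}+O_{x,j}^{\mathsf T})/2$ under conjugation by the finite group generated by the matrices already rounded for $x$. The average is symmetric, commutes with that group, and lies within $O(\xi)$ of $O_{x,j}$. Its sign, with $\operatorname{sgn}0=1$, is an involution commuting with the group. The sign is also a nearest orthogonal matrix to the average, so it too lies within $O(\xi)$ of $O_{x,j}$. If the machine does not halt, it follows that
$$p\le\tfrac12+O(\xi)-\tfrac{\lambda_0}2\xi^2\le\tfrac23$$
for a large enough $\lambda_0$.

We now make $p$ bilinear. Introduce variables $V_g,V_g'$ for each $g$. For each word $w=g_1\cdots g_l$, introduce variables $V_{w,0},\dots,V_{w,l}$. For $e=(w,j)$ with $1\le j\le l$, let
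$$\mathcal R_e=\frac15\begin{pmatrix}3V_{w,j-1}&4V_{w,j}\\4V_{g_j}&-3V'_{g_j}\end{pmatrix}.$$
When the variables are orthogonal, $\mathcal R_e^{\mathsf T}\mathcal R_e$ has identity diagonal blocks and upper right block
$$\tfrac{12}{25}\big(V_{w,j-1}^{\mathsf T}V_{w,j}-V_{g_j}^{\mathsf T}V'_{g_j}\big).\tag{14}$$
Also $\langle\Gamma_e,\mathcal R_e\rangle=2-\frac12\|\Gamma_e-\mathcal R_e\|^2$. Define
$$h_0=\lambda_1\sum_e\langle\Gamma_e,\mathcal R_e\rangle+\tfrac53\sum_wc_w\big\langle(\Gamma_{(w,1)})_{11},V_{w,l}\big\rangle,\qquad \theta_0=2\lambda_1\,\#\{e\}-c_0 .$$
Since $l\ge2$, $h_0$ has the form (13).

If the machine halts, take $V_g=I$, $V_g'=O_g$, $V_{w,j}=O_{g_1}\cdots O_{g_j}$ and $\Gamma_e=\mathcal R_e$. Then $h_0=\theta_0+1$.

Otherwise, take any orthogonal variables, and put $\xi=\max_e\|\Gamma_e-\mathcal R_e\|$ and $O_g=V_g^{\mathsf T}V_g'$. Each matrix (14) has norm $O(\xi)$. Multiplying along $w$ shows that $V_{w,0}^{\mathsf T}V_{w,l}$ is within $O(\xi)$ of $w(O)$. Moreover, $\frac53(\Gamma_{(w,1)})_{11}$ is within $O(\xi)$ of $V_{w,0}$. Hence, for a large enough $\lambda_1$,
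$$h_0\le\theta_0+p(O)+O(\xi)-\tfrac{\lambda_1}2\xi^2\le\theta_0+\tfrac34 .$$
This bound extends to contractions $V_v$ by linearity. Take $h=4h_0$ and $\theta=4\theta_0+3$. ∎

Call a quantity *hard* if one can compute from each Turing machine a rational instance and rationals $\omega_0<\omega_1$ such that the quantity is at least $\omega_1$ when the machine halts and at most $\omega_0$ otherwise.

### B. Hardness of $\omega_{\rm ch}$

We store the form (13) in the third moments of a source. Create two coordinates $v',v''$ for each $v$, each forming its own group. Create a group of two coordinates $(e,1),(e,2)$ for each $e$. Let $\zeta\in\{\pm1\}^k$ have probabilities
$$2^{-k}\Big(1+\rho\sum_{(e,v)\in\mathcal E}\zeta_{v'}\zeta_{v''}\zeta_{(e,\beta)}\Big),\qquad \rho=\frac1{2|\mathcal E|}.$$
It is centered with identity covariance. Let $X_a=\sigma_a\zeta_a$, where the positive integers $\sigma_a$ are equal within groups and distinct between groups.

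For a function $g$ on $\mathbb R^k$ and an orthogonal $U$, put
$$g[U]=\frac1d\sum_{t=1}^d\mathbb E\,g\big((UX^d)_t\big),\qquad g^*=\sup_{d,U}g[U].$$
By Hoeffding's lemma, the letters $(UX^d)_t$ are sub-Gaussian uniformly in $d$, $U$ and $t$. Also $\|UX^d-U'X^d\|=O(\|U-U'\|)$. Thus $g[U]$ is Lipschitz in $U$, uniformly in $d$, whenever $g$ is a polynomial or a Lipschitz function. We must show hardness when $g$ is the support function of a finite set.

*Step 1: a cubic polynomial.* Let
$$g_0(x)=\sum_{(e,v)\in\mathcal E}\frac{c_{ev}\,x_{v'}x_{v''}x_{(e,\alpha)}}{\rho\,\sigma_{v'}\sigma_{v''}\sigma_{(e,\alpha)}} .$$
Suppose $U$ is block diagonal with blocks $U_{v'},U_{v''},\Gamma_e$. A third moment of $X^d$ vanishes unless all three factors come from the same letter. Therefore $g_0[U]=h(\Gamma,V)$, where $V_v=U_{v'}\circ U_{v''}$ is the entrywise product.

This product is a contraction, being a submatrix of $U_{v'}\otimes U_{v''}$. Every signed permutation matrix arises in this way, as the product of itself and its entrywise absolute value. So the supremum of $g_0[U]$ over block-diagonal $U$ is at least $\theta+1$ if the machine halts, and at most $\theta$ otherwise.

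*Step 2: removing the restriction on $U$.* Let $g_1(x)=g_0(x)+\lambda\sum_a(\sigma_a^2x_a^2-\sigma_a^4)$. By (4), the added term contributes zero for block-diagonal $U$, and at most $-\frac\lambda2\sum_{i\ne j}\|U_{ij}\|^2$ in general. By Lemma 4 and the Lipschitz property, $g_1^*$ is within $O(1/\lambda)$ of the supremum in Step 1. Fix $\lambda$ so that this error is at most $1/10$.

*Step 3: convexity.* Cut off $g_1$ smoothly outside a large ball. Add a large multiple of $|x|^2-\mathbb E|X|^2$, which makes the function convex and contributes zero for every orthogonal $U$. Replace the result by the maximum of its tangent planes at the points of a fine grid that contains the origin and covers a much larger ball. Outside that ball the error is $O(|x|^2)$, with a constant independent of the grid. Finally, round the coefficients to rationals.

The uniform tail bound makes all these choices effective. We obtain
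$$g_2(x)=\max_j\,(s_j^{\mathsf T}x+b_j)\quad\text{with}\quad |g_2^*-g_1^*|\le\tfrac1{10}.$$

*Step 4: removing the offsets.* Append to $X$ an independent coordinate uniform on $\{\pm\sigma_0\}$, where $\sigma_0=2\max_a\sigma_a$. For a rational $\Lambda>\max_j|b_j|$, let
$$\mathcal S=\big\{\big(s_j,\ \pm(\Lambda+b_j)/\sigma_0\big)\big\}_j .$$
At a point $(x,x_0)$, with $y=|x_0|/\sigma_0$, the support function of $\mathcal S$ is $g_2(x)+\Lambda y+O(|y-1|)$, with a constant independent of $\Lambda$. Leaving the new coordinate unrotated shows that $\omega_{\rm ch}\ge\Lambda+g_2^*$.

For a general $U$, use two groups: the new coordinate, indexed by $0$, and all the others, indexed by $1$. Let a bar denote expectation averaged over letters, and put $\vartheta=1-\bar y$. The choice of $\sigma_0$ gives $\overline{y^2}\le1-\frac12\|U_{01}\|^2$, and so
$$\overline{(y-1)^2}+\tfrac12\|U_{01}\|^2\le2\vartheta .$$
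Since $\|U_{10}\|=\|U_{01}\|$, Lemma 4 puts $U$ within $O(\sqrt\vartheta)$ of a block-diagonal orthogonal matrix. Its value is therefore at most
$$g_2^*+\Lambda(1-\vartheta)+O(\sqrt\vartheta)\le\Lambda+g_2^*+O(1/\Lambda).$$
Fix $\Lambda$ so that the last term is at most $1/10$. Then $\omega_{\rm ch}\ge\Lambda+\theta+0.7$ if the machine halts, and $\omega_{\rm ch}\le\Lambda+\theta+0.3$ otherwise. ∎

### C. Hardness of $\omega_{\rm si}$

Take a group of size two for each $e$ and a group of size one for each $v$. Write a block-diagonal orthogonal matrix as $\Gamma=\operatorname{diag}(\Gamma_e,V_v^{\mathsf T})$. Let $f_1,f_2$ be the standard basis of $\mathbb R^2$. Define a $k\times k$ matrix $N$ by $N_{ev}=c_{ev}f_\alpha$ and $N_{ve}=f_\beta^{\mathsf T}$ for $(e,v)\in\mathcal E$, with all other blocks zero.

Let $\Omega=\frac12(N\Gamma^{\mathsf T}+\Gamma N^{\mathsf T})$. Its diagonal blocks vanish, and expanding the square gives
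$$\|\Omega\|^2=\tfrac12|N|^2+h(\Gamma,V)\le|N|^2.\tag{15}$$
Let $\Phi$ be the supremum of $\|\Omega\|^2$ over $d$ and $\Gamma$.

Number the groups, and let $A=C$ equal $b^{2i}I$ on group $i$, so that $p_i=b^{4i}$. Choose the rational $b\in(0,1)$ so small that
$$\nu=\max_{i\ne j}\frac{p_ip_j}{(p_i-p_j)^2}\quad\text{satisfies}\quad 2\nu|N|^2\le\tfrac14 .$$
Put $a_0=\sqrt{\operatorname{tr}A^4}$. For a matrix $E$, let $\hat E_{ij}=(p_i-p_j)E_{ij}$. Take $B=\eta\hat N$ for a small rational $\eta>0$. We claim that
$$(1-2\nu)\Phi-O(\eta)\le\frac{\omega_{\rm si}-a_0}{a_0\eta^2}\le\Phi+O(\eta).\tag{16}$$

For the upper bound, given $U$, take $\Gamma$ from Lemma 4 and let $E=U\Gamma^{\mathsf T}-I$. Then $\|E\|=O(\|\hat E\|)$ and $E+E^{\mathsf T}=-EE^{\mathsf T}$. The map $\tau$ is an orthogonal projection that commutes with multiplication by $A$ on either side. So (4) gives
$$\|A(U-\tau(U))A\|^2=a_0^2-\tfrac12\|\hat E\|^2-\|A\tau(U)A\|^2.\tag{17}$$
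The matrix $\hat N\Gamma^{\mathsf T}$ has zero diagonal blocks, bounded operator norm, and antisymmetric part $\hat\Omega$. Its symmetric part pairs only with $-\frac12EE^{\mathsf T}$. Hence
$$\langle\hat N,\tau(U)\rangle=\langle\hat N\Gamma^{\mathsf T},E\rangle=\langle\Omega,\hat E\rangle+O(\|\hat E\|^2).$$
For small $\eta$, the value of $U$ is thus at most
$$a_0-\Big(\frac1{4a_0}-O(\eta)\Big)\|\hat E\|^2+\eta\|\Omega\|\|\hat E\|\le a_0+a_0\eta^2\Phi+O(\eta^3).$$

For the lower bound, take any $\Gamma$. Replacing it by $\Gamma\oplus(-\Gamma)$ preserves (15) and makes $\tau(\Gamma)=0$. Let $E$ be the antisymmetric matrix with zero diagonal blocks and $\hat E=2a_0\eta\,\Omega$. Then $U=\exp(E)\Gamma$ is orthogonal and equals $\Gamma+E\Gamma+O(\eta^2)$ in operator norm. Consequently, (17) holds up to $O(\eta^3)$, and
$$\|A\tau(U)A\|^2\le\nu\|\hat E\|^2+O(\eta^3),\qquad \langle B,\tau(U)\rangle=2a_0\eta^2\|\Omega\|^2+O(\eta^3).$$
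The value of $U$ is therefore at least $a_0+(1-2\nu)a_0\eta^2\|\Omega\|^2-O(\eta^3)$, which proves (16).

By (15) and Lemma 6, the values of $\Phi$ in the halting and non-halting cases are separated by a known interval of length one. Choose $\eta$ so that the $O(\eta)$ terms in (16) are at most $1/8$. Since $2\nu\Phi\le\frac14$, a computable gap remains, and $\omega_{\rm si}$ is hard. Note that $C^{1/2}$ is rational. ∎

### D. Proofs of Theorems II.1 and II.2

The converses hold along any subsequence of blocklengths, and the direct parts hold for all large $n$. Hence Theorems II.3 and II.4 apply to $\ell$ independent copies of an instance, with the rates divided by $\ell$ and the distortion multiplied by $\ell$.

*Proof of Theorem II.2.* Take the instance of Sec. VI-C. Choose a rational $\varepsilon$ for which the error in Theorem II.4 is at most $\frac12(1-\Pi)\varepsilon\delta(\omega_1-\omega_0)$. Take $\ell$ copies with $(R+R_0)/\ell\le\varepsilon^4$, and a rational $\delta$ with $|\sqrt{2R/\ell}-\delta|\le\varepsilon\delta$. The optimal distortions in the two cases are separated by a known rational interval of length at least $\ell(1-\Pi)\varepsilon\delta(\omega_1-\omega_0)$. This grows like $\sqrt\ell$, so it exceeds one for large $\ell$. ∎

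*Proof of Theorem II.1.* Take the instance of Sec. VI-B and a small rational $\varepsilon$. We make it finite while preserving the formula of Theorem II.3.

First we construct a finite channel with rational transition probabilities. Its output $\bar Z\in\mathbb Q^k$ will be a randomized function of $Z$ satisfying
$$\mathbb E[|\bar Z-Z|^2\mid S=s]<\varepsilon^4\quad\text{for all }s.\tag{18}$$
Quantize $Z$ finely, using finitely many rational boxes and one remainder cell, and let $P$ be the resulting transition matrix. Gaussian laws with distinct means are linearly independent, so we can arrange that $P$ has full row rank. Let $P^+=P^{\mathsf T}(PP^{\mathsf T})^{-1}$.

Let $L_0$ be a stochastic matrix with positive entries, close to the identity. Let $P'$ be a rational stochastic matrix close enough to $PL_0$. Then $L=L_0+P^+(P'-PL_0)$ is stochastic with positive entries, $PL=P'$, and (18) holds for the channel $P'$. The conditions to be met are strict inequalities between computable numbers, so exhaustive enumeration finds such a $P'$.

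Next choose a finite rational law $\bar Q$ on $\mathbb Q^k$ whose support contains zero and whose quadratic Wasserstein distance from $\mathcal N(0,I_k)$ is at most $\varepsilon^2$.

The formula of Theorem II.3 holds for the channel $P'$ and the target $\bar Q$. For the direct part, the scheme of Sec. IV-A works with $\bar Z$ and $\bar Q$ at an extra cost $O(\varepsilon^2)$. For the converse, a code for $P'$ can be run on the Gaussian channel. On the event $\chi=1$ of Lemma 1, pass each output letter through an optimal coupling of $\bar Q$ with $\mathcal N(0,I_k)$. This moves the output by at most $\varepsilon^2$ in norm and meets the budget $\Pi$ for the Gaussian target.

To make the target equal to the source law, use the source $(X,X_1,X_2)$ with independent components, where $X_1\sim\bar Q$ and $X_2$ is uniform on a large finite set. Give it the distortion
$$D\big((x,x_1,x_2),(y,y_1,y_2)\big)=1+|x-y_1|^2 .$$
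Each terminal can generate or discard its irrelevant components privately, so this only adds one to the optimum. Now reset $D$ to zero on the diagonal. By Fano's inequality, the expected fraction of letters with $y_2=x_2$ is at most $\log(2|\mathcal S|)/H(X_2)$. For large $H(X_2)$, the optimum therefore changes by at most $\varepsilon^2$.

Finally, fix $\varepsilon$ so that the total error is at most $\frac12(1-\Pi)\varepsilon(\omega_1-\omega_0)$. Take $\ell$ copies of the source and the channel, with $R_0/\ell\le\varepsilon^2$ and $\ell(1-\Pi)\varepsilon(\omega_1-\omega_0)\ge1$. ∎

## VII. Unconstrained Randomness and Perception

Neither restriction in Theorem II.1 can be dropped. When $\Pi=1$, the perceptual constraint is void and Shannon's separation theorem applies. When common randomness is unlimited, separation is again optimal under perfect realism [8].

Similarly, the side-information model reduces to the Wyner–Ziv problem at $\Pi=1$. For finite alphabets and perfect realism, it has a single-letter solution if common randomness is unlimited or the encoder also sees $Z^n$ [7].

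## VIII. Conclusion

With a finite rate of common randomness and a total variation budget below one, no algorithm determines the optimal distortion for all finite sources and discrete memoryless channels. The same holds for Gaussian vectors with decoder side information at any fixed positive rational rate. In the weak-observation regimes of Theorems II.3 and II.4, the cause is explicit: the decoder must turn its own noise into a realistic output, and the best way to do so is a rotation across an unbounded number of letters. Our instances grow with the Turing machine. Whether a single fixed instance can have a noncomputable optimal distortion is not settled here.
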